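\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\renewcommand{\H}{\mathcal{H}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tto}{\rightrightarrows}
\newcommand{\cco}{\overline{\operatorname{co}}\,}
\newcommand{\Haus}{\operatorname{Haus}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\HC}{$(\mathsf H^{C})$}
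\newcommand{\Hf}{$(\mathsf H^{f})$}
\newcommand{\HF}{$(\mathsf H^{F})$}
\newcommand{\HFa}{$(\mathsf H^{F}_1)$}
\newcommand{\HFb}{$(\mathsf H^{F}_2)$}
\newcommand{\HFc}{$(\mathsf H^{F}_3)$}
\newcommand{\HFo}{$(\mathsf H^{F}_{\rm osl})$}

\begin{document}

\title{Filippov's theorem for one-sided Lipschitz Volterra sweeping processes: nonconvex perturbations without compactness, and velocity estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a Filippov theorem for Volterra sweeping processes whose perturbation is one-sided Lipschitz and has closed, possibly nonconvex values, in a separable Hilbert space and with no compactness assumption. The moving sets are uniformly prox-regular and Lipschitz in time. The perturbation is jointly measurable, has linear growth, and is lower semicontinuous on an open region, outside which it has convex values and a strongly-weakly closed graph. We obtain existence, relaxation, and an explicit estimate for the trajectories up to an arbitrarily small error. Existence and relaxation also hold for evolution inclusions governed by an arbitrary maximal monotone operator. The one-sided condition is imposed off the constraint as well; otherwise there may be no solution. For convex-valued $\alpha$-H\"older perturbations with bounded moduli we also prove a velocity estimate. An error $\eps$ in the initial state and the forcing changes the selection of the perturbation by $O(\eps^{2-1/\alpha})$ in $L^1$ if $1/2<\alpha<1$, and by $O(1/|\log\eps|)$ if $\alpha=1/2$. The same bounds hold for the velocity when there is no constraint or the constraint is a translated polyhedron. Planar examples show that the first rate is optimal if the trajectories are to stay $O(\eps)$ apart, that the second is optimal, and that no uniform estimate exists for $\alpha<1/2$.
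\end{abstract}

\section{Introduction}

Let $I=[0,T]$ and let $\H$ be a separable real Hilbert space. We study the Volterra sweeping process
\begin{equation}\label{SP}
\left\{
\begin{aligned}
\dot x(t)&\in -N_{C(t)}(x(t))+f_1(t,x(t))+\int_0^t f_2(t,s,x(s))\,ds+F(t,x(t))\quad\text{a.e. }t\in I,\\
x(0)&=x_0\in C(0),
\end{aligned}\right.
\end{equation}
where the sets $C(t)$ are uniformly prox-regular and $F$ is multivalued. For a differential inclusion with Lipschitz right-hand side, Filippov's theorem \cite{Fil} turns an approximate trajectory into an exact one. It needs neither convex values nor compactness, it yields the relaxation theorem, and it controls velocities as well as states. Our question is the following: \emph{which of these features remain when $F$ is only one-sided Lipschitz and the state is constrained?}

Donchev's one-sided Lipschitz (OSL) condition asks that each $\xi\in F(t,x)$ be matched by some $\xi'\in F(t,x')$ with $\langle x-x',\xi-\xi'\rangle\le L(t)\|x-x'\|^2$. Donchev and Farkhi \cite{DF} derived from it an estimate for trajectories, and Donchev \cite{D98,D99} studied lower semicontinuous OSL inclusions without constraints. The condition gives no bound on $\|\xi-\xi'\|$, and this has two consequences. First, approximate solutions converge, but their selections need only converge weakly. For nonconvex perturbations of evolution equations one therefore adds compactness or works with limits of approximate solutions; see \cite{CDP,CDL}. Second, strong approximation of velocities has been obtained under further conditions, such as the modified OSL condition of \cite{DFM}, or convexity of the graph or Lipschitz continuity in \cite{MT}.

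For \eqref{SP}, well-posedness with $F\equiv\{0\}$ is proved in \cite{BHT,Vil}, and Lipschitz nonconvex perturbations were treated by Haddad, Gaouir and Thibault (see the account in \cite{JNV1}). Our starting point is the Filippov theorem of Jourani, Narv\'aez and Vilches \cite{JNV2}. It assumes that $F$ is OSL with convex values and that either $C$ or $F$ satisfies a compactness condition, and it estimates trajectories only. For convex-valued perturbations of monotone evolutions, compactness is removed in \cite{DDK} and, with a Volterra term, by Jourani and Torres-Valdebenito \cite{JT}. To our knowledge, existence for \eqref{SP} was not known when convexity and compactness are both dropped, even for a fixed convex set, $f_1=f_2=0$ and a continuous $F$.

The contributions of this paper are as follows.

\smallskip\noindent
(C1) \emph{Filippov's theorem without convexity or compactness} (Theorem~\ref{thm:main}). Let $F$ be jointly measurable, OSL on balls, of linear growth, with closed values. Assume that $F(t,\cdot)$ is lower semicontinuous or, more generally, satisfies the mixed condition \HFb\ below. Then \eqref{SP} has a solution. Moreover, if $y$ solves the \emph{convexified} problem with an outer error $g$, then for every $\eps>0$ some solution $x$ of \eqref{SP} satisfies
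\[
\|x(t)-y(t)\|\le \eps+e^{\Lambda(t)}\|x_0-y(0)\|+\int_0^te^{\Lambda(t)-\Lambda(s)}g(s)\,ds ,
\]
with an explicit $\Lambda$. Inner perturbations are also allowed. The convex-valued setting of \cite{JNV2} is a special case of our hypotheses.

\smallskip\noindent
(C2) \emph{Velocity estimates and the threshold $1/2$} (Theorem~\ref{thm:vel} and Proposition~\ref{prop:sharp}). Let $F$ also be convex-valued and $\alpha$-H\"older, with bounded moduli. An error $\eps$ in the data then moves the selection of $F$ by at most $c\,\eps^{2-1/\alpha}$ in $L^1$ when $1/2<\alpha<1$, while the trajectory moves by at most $c\,\eps$. The exponent cannot be improved if the latter bound is kept. For $\alpha=1/2$ the optimal bound is $c/\log(1/\eps)$. For $\alpha<1/2$ there is no bound depending only on the constants of the problem. The estimates pass to the velocity when $C\equiv\H$ or $C(t)$ is a translated polyhedron. We do not estimate the normal reaction of a general prox-regular set.

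\smallskip\noindent
(C3) \emph{Applications} (Section~\ref{sec:appl}). Under the hypotheses of (C1) we obtain relaxation and Lipschitz dependence of attainable sets. We also obtain existence and relaxation for $\dot x\in-Ax+F(t,x)$ with $A$ any maximal monotone operator, and for a fishery model with on--off harvesting.

\smallskip
The difficulty in (C1) is that the normal cone absorbs part of the selection. Closeness of two trajectories then says nothing about their selections, even in the weak topology. This is a real obstruction. The usual matching argument uses the OSL inequality only between points of $C(t)$, and Example~\ref{ex:none} gives a continuous $F$ which satisfies it there and for which \eqref{SP} has no solution. A proof must therefore use the values of $F$ at points that no trajectory visits.

We do so by treating the inner perturbation of \cite{JNV2} as a control. If a reference selection $w$ is taken in $F(t,y+h)$, with $h=-K^2\int_0^t(u-w)$ and $K$ compact and self-adjoint, then a single OSL inequality controls both $x-y$ and $K\int_0^t(u-w)$. Since $K$ is compact, finitely many references suffice at each accuracy. This produces compact sets of approximate solutions that can be refined indefinitely. The choice $h=-\kappa(u-w)$ gives (C2).

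Several ingredients are classical. Control with a guide, and the propagation of losing positions in Lemma~\ref{lem:refine}, come from differential games \cite{KS}. Upgrading weak convergence by means of the norm is familiar from the Baire category method \cite{DBP}. The feedback in Lemma~\ref{lem:holder} is a regularized extremal shift in the sense of \cite{OK}. Mixed semicontinuity conditions go back to Olech \cite{Ole}; see also \cite{Tol}.

Sections~\ref{sec:prel}--\ref{sec:ass} contain notation, lemmas and hypotheses. Section~\ref{sec:red} reduces \eqref{SP} to an inclusion for the selection, which is solved in Section~\ref{sec:core}. The main theorems and their limits are in Section~\ref{sec:main}, followed by applications and concluding remarks.

\section{Mathematical Preliminaries}\label{sec:prel}

We write $\B$ for the closed unit ball of $\H$, $B(x,r)$ for an open ball, $d(x,E)$ for the distance to a set, $\cco E$ for the closed convex hull and $\Haus$ for the Hausdorff distance. For a continuous function $x$ we put $\|x\|_t:=\max_{s\in[0,t]}\|x(s)\|$. The Lebesgue $\sigma$-field of $I$ is $\mathcal I$, the measure of $E\in\mathcal I$ is $|E|$, and $\mathcal B$ is the Borel $\sigma$-field of $\H$.

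A closed set $C$ is \emph{uniformly $\rho$-prox-regular}, $\rho\in(0,\infty]$, if its proximal normals satisfy
\begin{equation}\label{prox}
\langle n,x'-x\rangle\le\frac{\|n\|}{2\rho}\|x'-x\|^2\qquad\text{for all }x,x'\in C,\ n\in N_C(x).
\end{equation}
For such sets the proximal and Clarke normal cones agree.

Let $F\colon I\times\H\tto\H$ have nonempty closed values. We call $F$ \emph{jointly measurable} if $(t,x)\mapsto d(v,F(t,x))$ is $\mathcal I\otimes\mathcal B$-measurable for each $v\in\H$. A \emph{feedback} is an $\mathcal I\otimes\mathcal B$-measurable selection of $F$. We use two facts from \cite[Chapter III]{CV}. A jointly measurable $F$ has a Castaing representation, that is, a sequence of feedbacks $\phi_n$ whose values are dense in each $F(t,x)$. The projection onto $I$ of a set in $\mathcal I\otimes\mathcal B$ belongs to $\mathcal I$. Finally, $F(t,\cdot)$ is \emph{lower semicontinuous} at $x$ if every open set meeting $F(t,x)$ meets $F(t,x')$ for all $x'$ near $x$.

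\section{Preliminary Lemmas}\label{sec:lem}

Fix nonnegative functions $M,L\in L^1(I)$ and a continuous function $R\colon I\to[1,\infty)$. Set
\[
\U:=\{u\in L^1(I;\H):\|u(t)\|\le M(t)\text{ a.e.}\},\qquad
\Z:=\{z\text{ measurable}:\|z(t)\|\le R(t)\text{ on }I\}.
\]

\begin{definition}
A map $S\colon\U\to C(I;\H)$ is \emph{passive} if there is a nonnegative $\lambda\in L^1(I)$ such that, for all $u,w\in\U$ and $t\in I$, one has $\|Su(t)\|\le R(t)-1$ and
\begin{equation}\label{pass}
\|Su(t)-Sw(t)\|^2\le2\int_0^t\langle Su-Sw,u-w\rangle\,ds+2\int_0^t\lambda(s)\|Su-Sw\|_s^2\,ds .
\end{equation}
\end{definition}

\begin{lemma}\label{lem:cont}
If $S$ is passive, there is $c_0>0$ such that, for $u,w\in\U$ and $0\le a\le t\le T$,
\[
\|Su-Sw\|_t\le c_0\Big(\|Su-Sw\|_a^{1/2}+\int_a^t\|u-w\|\,ds\Big).
\]
In particular, $\|Su-Sw\|_t\le c_0\int_0^t\|u-w\|\,ds$, so $S$ is causal.
\end{lemma}

\begin{proof}
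Let $\psi(s):=\|Su-Sw\|_s$ and $j:=\int_a^t\|u-w\|$. For $s\le t$, \eqref{pass} gives
\[
\psi(s)^2\le4\|M\|_{L^1}\psi(a)+2j\psi(t)+2\int_0^s\lambda\psi^2 .
\]
By Gr\"onwall's inequality, $\psi(t)^2\le e^{2\|\lambda\|_{L^1}}(4\|M\|_{L^1}\psi(a)+2j\psi(t))$, which implies the estimate. Also $\psi(0)=0$ by \eqref{pass}.
\end{proof}

\subsection{Consequences of the one-sided Lipschitz property}

In this subsection $S$ is passive and $F$ is jointly measurable with nonempty closed values. We assume that, for a.e. $t$ and all $x,x'\in R(t)\B$,
\begin{equation}\label{osl}
\begin{gathered}
F(t,x)\subset M(t)\B,\quad\text{and for each }\xi\in F(t,x)\text{ there is }\xi'\in F(t,x')\\
\text{with }\langle x-x',\xi-\xi'\rangle\le L(t)\|x-x'\|^2.
\end{gathered}
\end{equation}
We call $u\in\U$ a \emph{$\delta$-solution}, with \emph{observation} $z\in\Z$, if $u(t)\in F(t,z(t))$ and $\|z(t)-Su(t)\|\le\delta$ a.e.

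\begin{lemma}\label{lem:match}
Let $\delta>0$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item For every feedback $\phi$ there is a $\delta$-solution of the form $u(t)=\phi(t,z(t))$, with observation $z$.
\item Let $\zeta\in\Z$ and let $w$ be a measurable selection of $\cco F(\cdot,\zeta(\cdot))$. There is a feedback $\phi$ such that, for a.e. $t$ and all $z\in R(t)\B$,
\[
\langle z-\zeta(t),\phi(t,z)-w(t)\rangle\le L(t)\|z-\zeta(t)\|^2+\delta .
\]
We say that $\phi$ is \emph{$\delta$-matched} to $(\zeta,w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take a partition $(s_i)$ of $I$ with $c_0\int_{s_i}^{s_{i+1}}M\le\delta$. On $[s_i,s_{i+1})$ define successively $z(t):=S(u\mathbf 1_{[0,s_i]})(t)$ and $u(t):=\phi(t,z(t))$. Then apply Lemma~\ref{lem:cont}.

(ii) Put $q:=z-\zeta(t)$. By \eqref{osl},
\[
\inf_{\xi'\in F(t,z)}\langle q,\xi'\rangle\le\inf_{\xi\in F(t,\zeta(t))}\langle q,\xi\rangle+L(t)\|q\|^2\le\langle q,w(t)\rangle+L(t)\|q\|^2 .
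\]
Let $\phi(t,z)$ be the first $\phi_n(t,z)$ satisfying the required inequality, and $\phi_1(t,z)$ if there is none.
\end{proof}

The next lemma applies the OSL inequality at a shifted point in order to gain a term in $\|u-w\|^2$.

\begin{lemma}\label{lem:holder}
Fix $t$ at which \eqref{osl} holds. Assume that $F(t,\cdot)$ has convex values and that $\Haus(F(t,x),F(t,x'))\le\ell_F\|x-x'\|^\alpha$ on $R(t)\B$. Let $\|y\|\le R(t)-1$, $\|z\|\le R(t)$, $w\in F(t,y)$, and $\kappa>0$ with $2\kappa M(t)\le1$. Set
\[
u:=\proj_{F(t,z)}\big(w-\kappa^{-1}(z-y)\big),\qquad s:=\kappa\|u-w\|\le 1 .
\]
Then
\[
\langle z-y,u-w\rangle+\frac{s^2}{\kappa}\le L(t)(\|z-y\|+s)^2+\ell_F(\|z-y\|+s)s^\alpha .
\]
\end{lemma}

\begin{proof}
Let $y':=y-\kappa(u-w)\in R(t)\B$ and $q:=z-y'$. The projection inequality says that $\langle q,u-\xi\rangle\le0$ for all $\xi\in F(t,z)$. Choose $w'\in F(t,y')$ with $\|w'-w\|\le\ell_Fs^\alpha$, and then $\xi\in F(t,z)$ with $\langle q,\xi-w'\rangle\le L(t)\|q\|^2$. Adding, we get $\langle q,u-w\rangle\le L(t)\|q\|^2+\ell_F\|q\|s^\alpha$. Since $q=z-y+\kappa(u-w)$, the claim follows.
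\end{proof}

\section{Technical Assumptions}\label{sec:ass}

The hypotheses on $C$, $f_1$ and $f_2$ are those of \cite{JNV2}. Let $D:=\{(t,s)\in I^2:s\le t\}$.

\begin{description}
\item[\HC] The sets $C(t)$ are nonempty, closed and uniformly $\rho$-prox-regular, and $\Haus(C(t),C(s))\le L_C|t-s|$.

\item[\Hf] The maps $f_1\colon I\times\H\to\H$ and $f_2\colon D\times\H\to\H$ are measurable in the time variables. For each $r>0$ there are $l^1_r,l^2_r\in L^1(I)$ such that, for a.e. $t$ and all $s\le t$, the maps $f_1(t,\cdot)$ and $f_2(t,s,\cdot)$ are Lipschitz on $r\B$ with constants $l^1_r(t)$ and $l^2_r(t)$. Moreover, $\|f_1(t,x)\|\le a_1(t)(1+\|x\|)$ and $\|f_2(t,s,x)\|\le a_2(t,s)(1+\|x\|)$, with $a_1\in L^1(I)$ and $a_2\in L^1(D)$.
\end{description}
By \HF\ we mean the following four conditions on $F\colon I\times\H\tto\H$.
\begin{description}
\item[\HFa] $F$ has nonempty closed values and is jointly measurable.

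\item[\HFb] There is $\Omega\in\mathcal I\otimes\mathcal B$, with open sections $\Omega(t)\subset\H$, such that the following holds for a.e. $t$. At each $x\in\Omega(t)$, the map $F(t,\cdot)$ is lower semicontinuous. At each $x\notin\Omega(t)$, the set $F(t,x)$ is convex and contains every weak limit of vectors $\xi_n\in F(t,x_n)$ with $x_n\to x$.

\item[\HFc] There is $m\in L^1(I)$ such that $F(t,x)\subset m(t)(1+\|x\|)\B$ for a.e. $t$ and all $x$.

\item[\HFo] For each $r>0$ there is a nonnegative $L_F^r\in L^1(I)$ such that, for a.e. $t$, all $x,x'\in r\B$ and all $\xi\in F(t,x)$, some $\xi'\in F(t,x')$ satisfies $\langle x-x',\xi-\xi'\rangle\le L_F^r(t)\|x-x'\|^2$.
\end{description}

\begin{remark}
The choice $\Omega=I\times\H$ gives all lower semicontinuous perturbations, and $\Omega=\emptyset$ gives the convex-valued ones of \cite{JNV2}. There, measurability is required of the map $t\tto\operatorname{gph}F(t,\cdot)$. This implies \HFa\ after a change on a null set of times. Indeed, the set $\{x:d(v,F(t,x))\le r\}$ is then closed and depends measurably on $t$ by the projection theorem, so its graph lies in $\mathcal I\otimes\mathcal B$.
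\end{remark}

\section{Reduction of Volterra Sweeping Processes}\label{sec:red}

Assume \HC\ and \Hf. For $x_0\in C(0)$ and $u\in L^1(I;\H)$, problem \eqref{SP} with $F(t,x)$ replaced by $\{u(t)\}$ has a unique absolutely continuous solution $x=S_{x_0}u$ \cite{BHT,Vil}. By \cite[Proposition 1]{ET}, it satisfies
\begin{equation}\label{react}
\|\dot x(t)-\pi(t)\|\le L_C+\|\pi(t)\|,\qquad \pi(t):=f_1(t,x(t))+\int_0^tf_2(t,s,x(s))\,ds+u(t).
\end{equation}
A \emph{solution} of \eqref{SP} is a function $x=S_{x_0}u$ whose \emph{selection} $u$ solves the reduced inclusion
\begin{equation}\label{red}
u(t)\in F(t,Su(t))\quad\text{a.e. }t\in I,
\end{equation}
with $S=S_{x_0}$. Given $h\in L^\infty(I;\H)$ and $g\in L^1(I;\R_+)$, we compare solutions with \emph{perturbed relaxed trajectories}
\begin{equation}\label{pert}
y=S_{y_0}(w+e),\qquad w(t)\in\cco F(t,y(t)+h(t)),\qquad\|e(t)\|\le g(t)\quad\text{a.e.},
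\end{equation}
where $y_0\in C(0)$ and $w,e$ are integrable.

Now assume \HF\ as well. Fix $r_0\ge\max\{\|x_0\|,\|y_0\|\}$ and put $\gamma(t):=a_1(t)+\int_0^ta_2(t,s)\,ds$. Define $r$, $R$ and $M$ by the linear equation
\begin{equation}\label{rRM}
\dot r=L_C+2\big(\gamma(1+r)+M+g\big),\quad r(0)=r_0,\qquad R:=r+1+\|h\|_\infty,\qquad M:=m(1+R).
\end{equation}
Fix any $\overline R\ge R(T)$ and set
\[
L:=L_F^{\overline R},\qquad\lambda(t):=l^1_{\overline R}(t)+t\,l^2_{\overline R}(t)+\frac{\dot r(t)}{\rho},\qquad\Lambda(t):=\int_0^t(\lambda+L)\,ds .
\]
Then \eqref{osl} holds.

\begin{proposition}\label{prop:red}
For $i=1,2$, let $x_i$ be the solution with initial state in $C(0)\cap r_0\B$ and forcing $u_i$, where
\[
\|u_i(t)\|\le M(t)+g(t)+m(t)\big(\|x_i(t)\|-r(t)\big)_+\quad\text{a.e.}
\]
Then $\|x_i(t)\|\le r(t)$ on $I$, and $p:=x_1-x_2$ satisfies
\begin{equation}\label{energy}
\frac12\frac{d}{dt}\|p(t)\|^2\le\langle p(t),u_1(t)-u_2(t)\rangle+\lambda(t)\|p\|_t^2\quad\text{a.e.}
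\end{equation}
This applies to every $u_i\in\U$ and to every trajectory \eqref{pert}. In particular, $S_{x_0}$ is passive.
\end{proposition}

\begin{proof}
Let $\beta(t):=\max_{s\le t}(\|x_i(s)\|-r(s))_+$. Since $r$ is nondecreasing, the function $\pi$ of \eqref{react} satisfies $\|\pi\|\le\gamma(1+r)+M+g+(\gamma+m)\beta$. Hence $\|\dot x_i\|\le\dot r+2(\gamma+m)\beta$ and $\beta(t)\le2\int_0^t(\gamma+m)\beta$, so $\beta\equiv0$. By \eqref{react}, both normal reactions then have norm at most $\dot r$. Inequality \eqref{energy} follows from \eqref{prox} and \Hf. The forcing in \eqref{pert} satisfies the assumed bound by \HFc.
\end{proof}

\section{Solvability of the Reduced Inclusion}\label{sec:core}

This section uses no property of the sweeping process other than passivity.

\begin{theorem}\label{thm:abs}
Let $S$ be passive and let $F$ satisfy \HFa, \HFb\ and \eqref{osl}. For every $\eps>0$ there is $\delta>0$ with the following property: for each $\delta$-solution $w$ there is a solution $u\in\U$ of \eqref{red} with $\|Su-Sw\|_T\le\eps$. In particular, \eqref{red} has a solution.
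\end{theorem}

We first change time by $t\mapsto\int_0^t(1+M+L+\lambda)$, dividing $F$ and the elements of $\U$ by $1+M+L+\lambda$. This map and its inverse are absolutely continuous, so all hypotheses are preserved. Thus, for the proof of Theorem~\ref{thm:abs}, we assume
\[
M\le1,\qquad L=\lambda=1 .
\]
The letter $c$ denotes constants that depend only on $T$ and $\max R$.

\subsection{Histories and strategies}

Let $\U_t$ be the set of restrictions to $[0,t]$ of elements of $\U$. Its elements are called \emph{histories}, and $\U_0$ consists of the \emph{empty history}. By causality, $Su$ is defined on $[0,t]$ for $u\in\U_t$. A \emph{weight} is an injective, compact, self-adjoint operator $K$ on $\H$ with $\|K\|\le1$. Every finite-dimensional subspace is fixed pointwise by some weight. On $\U_t$ we use the metrics
\[
d_K(u,w):=\|Su-Sw\|_t+\Big\|K\int_0^{\cdot}(u-w)\,ds\Big\|_t .
\]

\begin{lemma}\label{lem:complete}
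The space $(\U_t,d_K)$ is complete. Moreover, $u_n\to u$ if and only if $Su_n\to Su$ uniformly and $u_n\rightharpoonup u$ in $L^2$. In particular, the topology does not depend on $K$.
\end{lemma}

\begin{proof}
The set $\U_t$ is weakly compact in $L^2$, and its primitives are equi-Lipschitz. As $K$ is compact and injective, $K\int_0^\cdot u_n$ converges uniformly if and only if $u_n$ converges weakly. If $(u_n)$ is a Cauchy sequence, then $u_n\rightharpoonup u\in\U_t$ and $Su_n\to x$ uniformly, for some $u$ and $x$. Passing to the limit in \eqref{pass} for the pair $(u_n,u)$ gives $\|x-Su\|_s^2\le2\int_0^s\|x-Su\|_{s'}^2\,ds'$. Hence $x=Su$.
\end{proof}

\begin{definition}
Let $a\le b$ and $u_0\in\U_a$. A \emph{strategy} from $u_0$ to time $b$ is a map $\sigma\colon\Z\to\U_b$ such that
\begin{itemize}
\item $\sigma(z)$ extends $u_0$, and $\sigma(z)(t)\in F(t,z(t))$ for a.e. $t\in[a,b]$;
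\item if $z=z'$ on $[a,t)$, then $\sigma(z)=\sigma(z')$ a.e. on $[0,t]$.
\end{itemize}
A \emph{$\tau$-outcome} of $\sigma$ is a history $u=\sigma(z)$ with $\|z(t)-Su(t)\|\le\tau$ on $[a,b)$. We say that $u_0$ \emph{secures} $\A\subset\U_b$ if there are a neighborhood of $u_0$ in $\U_a$ and $\tau>0$ such that, from each history in this neighborhood, some strategy has all its $\tau$-outcomes in $\A$.
\end{definition}

Every feedback $\phi$ defines a strategy, $\sigma(z)(t)=\phi(t,z(t))$ for $t>a$. Given a strategy $\sigma$, a partition $a=s_0<\dots<s_n=b$ of mesh at most $\theta$, and vectors $h_i\in\B$, we can define step by step
\begin{equation}\label{step}
z(t):=S(w\mathbf 1_{[0,s_i]})(t)+h_i\quad\text{on }[s_i,s_{i+1}),\qquad w:=\sigma(z),
\end{equation}
with $z:=0$ outside $[a,b)$. Then $z\in\Z$, and the pair $(z,w)$ on $[s_i,s_{i+1})$ depends only on $h_0,\dots,h_i$. By Lemma~\ref{lem:cont}, $\|z(t)-Sw(t)-h_i\|\le c_0\theta$ there. Taking $h_i=0$ shows that $\tau$-outcomes exist for every $\tau>0$.

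For $z\in\Z$ and a selection $w$ of $F(\cdot,z(\cdot))$, put
\[
Q(u;z,w):=\langle Su-z,u-w\rangle-\|Su-z\|^2 .
\]
This function of $t$ is bounded by $c$. Suppose that $0<\tau\le1$, that $\phi$ is $\tau$-matched to $(z,w)$, and that $u(t)=\phi(t,z'(t))$ with $z'\in\Z$ and $\|z'(t)-Su(t)\|\le\tau$. Then, for a.e. such $t$,
\begin{equation}\label{Qsmall}
Q(u;z,w)(t)\le c\tau .
\end{equation}

The next lemma is the key step. It replaces a strategy by finitely many reference pairs, which we call a \emph{guide}.

\begin{lemma}\label{lem:guide}
Let $\sigma$ be a strategy from $u_0\in\U_a$ to time $b>a$, let $K$ be a weight, and let $\tau,\delta>0$. There exist $\eta>0$, a partition $(s_i)$ of $[a,b]$, a finite set $\G$ of $\tau$-outcomes of $\sigma$, and a map $u\mapsto(z_u,w_u)$ from $\U_b$ to a finite subset of $\Z\times\G$, with the following properties.
\begin{enumerate}[label=\textnormal{(\roman*)}]
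\item $w_u(t)\in F(t,z_u(t))$ a.e. on $[a,b]$. On $[s_i,s_{i+1})$, the function $z_u$ is continuous and $(z_u,w_u)$ is determined by $u|_{[0,s_i]}$.
\item Put $Q_u:=Q(u;z_u,w_u)$. If $d_K(u|_{[0,a]},u_0)\le\eta$ and $\int_a^tQ_u\le\eta$ for all $t\in[a,b]$, then $d_K(u,w_u)<\delta$.
\item $u_0$ secures $\{u\in\U_b:d_K(u,\G)<\delta\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $\delta\le\min\{\tau/2,1\}$. Let $\theta,\eta\in(0,1]$ be small, with $c_0\theta\le\tau/2$. Take a partition of mesh at most $\theta$ and a finite, ordered $\theta$-net of the compact symmetric set $K(\delta\B)$, contained in that set.

Given $u\in\U_b$, construct $(z,w)=(z_u,w_u)$ by \eqref{step}, choosing the $h_i$ as follows. Put $A(t):=K\int_0^t(u-w)\,ds$; the vector $A(s_i)$ is known at step $i$. If $\|A(s_i)\|\le\delta$, let $h_i$ be the first point of the net with $\|h_i+KA(s_i)\|\le\theta$. Otherwise let $h_i$ be the first point of the net. Only finitely many sequences $(h_i)$ occur, and $\|z-Sw\|\le\delta+c_0\theta\le\tau$ on $[a,b)$. This defines $\G$ and proves (i).

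For (ii), let $p:=Su-Sw$, $V:=\|p\|^2+\|A\|^2$ and $\Psi(t):=\max_{[0,t]}V$. Since $\frac{d}{dt}\|A\|^2=2\langle KA,u-w\rangle$, inequality \eqref{pass} gives
\[
V(t)\le2\int_0^t\langle p+KA,u-w\rangle\,ds+2\int_0^t\Psi\,ds .
\]
On $[0,a]$ we have $\|p\|+\|A\|\le\eta$. Suppose that $t\ge a$ and $\Psi(t)\le\delta^2$. The first rule for $h_i$ has then been used up to time $t$, so on $[a,t)$
\[
Su-z=p+KA+e,\qquad\|e\|\le(c_0+3)\theta .
\]
The hypothesis on $Q_u$ yields
\[
\int_a^t\langle p+KA,u-w\rangle\,ds\le\eta+\int_a^t\big(\|p+KA+e\|^2+2\|e\|\big)\,ds\le\eta+c\theta+3\int_a^tV\,ds .
\]
Hence $\Psi(t)\le c(\eta+\theta)+8\int_0^t\Psi$ as long as $\Psi(t)\le\delta^2$. Choose $\eta$ and $\theta$ so that $c(\eta+\theta)e^{8T}<\delta^2/4$. By Gr\"onwall's inequality and continuity, $\Psi(b)<\delta^2/4$. Thus $d_K(u,w)\le2\Psi(b)^{1/2}<\delta$.

For (iii), start from any history within $\eta$ of $u_0$. On $[s_i,s_{i+1})$ use a feedback that is $\tau'$-matched to $(z_u,w_u)$, fixed in advance for each of the finitely many possible pairs on that interval. By (i), this is a strategy. By \eqref{Qsmall}, its $\tau'$-outcomes satisfy the hypotheses of (ii) when $cT\tau'\le\eta$.
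\end{proof}

\begin{lemma}\label{lem:compact}
Let $\sigma,u_0,K,\tau,\delta$ be as in Lemma~\ref{lem:guide}. There is a nonempty compact set $\Gamma\subset\U_b$ of extensions of $u_0$ such that $u_0$ secures every neighborhood of $\Gamma$, and each element of $\Gamma$ is at $d_K$-distance at most $\delta$ from a $\tau$-outcome of $\sigma$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:guide} repeatedly. We obtain finite nonempty sets $\G_j$ of extensions of $u_0$, $j\ge1$, such that $\G_1$ consists of $\tau$-outcomes of $\sigma$, the history $u_0$ secures $\A_j:=\{d_K(\cdot,\G_j)<2^{-j}\delta\}$, and $\G_{j+1}\subset\A_j$. For $i>j$, every point of $\G_i$ is within $2^{1-j}\delta$ of $\G_j$. Hence $\bigcup_j\G_j$ is totally bounded. By Lemma~\ref{lem:complete}, the set $\Gamma:=\bigcap_j\overline{\bigcup_{i\ge j}\G_i}$ is nonempty and compact, and it lies within $\delta$ of $\G_1$. Each neighborhood of $\Gamma$ contains $\A_j$ for large $j$.
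\end{proof}

\subsection{Refinement of compact sets}

Fix an orthonormal basis of $\H$, and let $P_k$ be the projection onto the span of its first $k$ vectors (the identity if $k\ge\dim\H$). Let $\OO_k$ be the set of $u\in\U$ for which there exist $Z\in\mathcal I$, a measurable $v\colon Z\to\B$ and $r>0$ such that
\begin{enumerate}[label=(\alph*)]
\item $d(v(t),F(t,z))\le1/k$ for all $t\in Z$ and $z\in B(Su(t),r)$;
\item $\int_Z\langle v,v-u\rangle\,ds<1/k$ and $\max_{t\in I}\big\|P_k\int_{Z\cap[0,t]}(v-u)\,ds\big\|<1/k$;
\item $|\{t\in I\setminus Z:B(Su(t),1/k)\subset\Omega(t)\}|<1/k$.
\end{enumerate}
The set in (c) is measurable by the projection theorem.

\begin{lemma}\label{lem:cert}
Each $\OO_k$ is open. If $u\in\bigcap_k\OO_k$, then $u(t)\in F(t,Su(t))$ for a.e. $t$ such that $Su(t)\in\Omega(t)$.
\end{lemma}

\begin{proof}
Let $u_n\to u\in\OO_k$, and keep $Z$ and $v$. By Lemma~\ref{lem:complete}, for large $n$ the function $u_n$ satisfies (b), and (a) with $r/2$. If $B(Su_n(t),1/k)\subset\Omega(t)$ for infinitely many $n$, then $B(Su(t),1/k)\subset\Omega(t)$. So (c) also persists, by Fatou's lemma.

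Now let $u\in\bigcap_k\OO_k$, with data $Z_k,v_k$, and put $q_k:=\mathbf 1_{Z_k}(v_k-u)$. This sequence is bounded, so the second part of (b) gives $q_k\rightharpoonup0$ in $L^2$. By the first part,
\[
\|q_k\|_{L^2}^2=\int_{Z_k}\langle v_k,v_k-u\rangle\,ds-\int_I\langle u,q_k\rangle\,ds\le\frac1k+o(1).
\]
With (a), this gives $\int_{Z_k}d(u(t),F(t,Su(t)))\,dt\to0$. Since the sets $\Omega(t)$ are open, (c) implies $|\{t:Su(t)\in\Omega(t)\}\setminus Z_k|\to0$. The conclusion follows.
\end{proof}

Call a nonempty compact set $\Gamma\subset\U$ \emph{essential} if the empty history secures each of its neighborhoods.

\begin{lemma}\label{lem:refine}
If an open set $\W\subset\U$ contains an essential set, then so does $\W\cap\OO_k$, for every $k$.
\end{lemma}

\begin{proof}
Fix a weight and write $d_*$ for its metric. Call a history \emph{good} if it secures a set $\A\subset\U$ whose $\delta$-neighborhood lies in $\W\cap\OO_k$ for some $\delta>0$. Call it \emph{bad} otherwise. By Lemma~\ref{lem:compact}, it suffices to show that the empty history is good. We suppose that it is bad and extend it to a bad element of $\W\cap\OO_k$.

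\medskip\noindent\textbf{Step 1 (good histories).} We record three facts.
\begin{enumerate}[label=(P\arabic*)]
\item Every $u\in\W\cap\OO_k$ is good.
\item If $u_0$ secures each neighborhood of a compact set of good histories, then $u_0$ is good.
\item If $u\in\U_t$ is good and $t>0$, then $u|_{[0,s]}$ is good for all $s<t$ close to $t$.
\end{enumerate}
Fact (P1) holds because $\W\cap\OO_k$ is open. For (P2), cover the compact set by finitely many of the neighborhoods given by the definition of ``secures''. Then concatenate strategies, using the smallest of the tolerances and the union of the corresponding sets $\A$. For (P3), let $u'\in\U_s$ satisfy $d_*(u',u|_{[0,s]})\le t-s$. By Lemma~\ref{lem:cont}, every extension of $u'$ to $[0,t]$ is within $c\sqrt{t-s}$ of $u$. We may therefore use any strategy on $[s,t]$, followed by one provided by the goodness of $u$.

\medskip\noindent\textbf{Step 2 (regular intervals).} Choose $\delta>0$ so that $\W$ contains the $2\delta$-neighborhood of the given essential set. The empty history secures the $\delta$-neighborhood of that set. Lemma~\ref{lem:guide}, with $a=0$ and $b=T$, gives $\eta>0$, a partition $(s_i)$ and a guide such that
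\begin{equation}\label{inW}
\int_0^tQ_u\,ds\le\eta\ \text{ for all }t\in I\quad\Longrightarrow\quad u\in\W .
\end{equation}
By part (i) of that lemma, $Q_u$ is defined on $[0,t]$ for each $u\in\U_t$.

Fix $\eps>0$ with $(6T+2)\eps<1/k$; a further smallness condition, depending only on $\eta$, $T$ and $\max R$, appears in Step~4. Let $U$ range over a countable base of open balls of $\H$, and $v$ over a countable dense subset of $\B$. The countably many sets
\[
E(U,v):=\{t:d(v,F(t,z))<\eps\text{ for all }z\in U\},\qquad E(U):=\{t:U\not\subset\Omega(t)\}
\]
are measurable by the projection theorem. Hence there is a null set $N$ such that every $a\in[0,T)\setminus N$ has the following properties. Conditions \HFb\ and \eqref{osl} hold at $a$. The point $a$ is a right density point of each of the above sets that contains it. For each of the finitely many pairs $(z,w)$ of the guide, $a$ is a right Lebesgue point of $w$ and $w(a)\in F(a,z(a))$. Let $J\supset N$ be open in $I$ with $|J|<\eps$.

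Put $c_1:=3+10\max R$. An interval $[a,b)$ with $0<b-a\le\eps$ is \emph{regular} for a history $u$ defined on $[0,b]$ if it is of one of the following types.
\begin{enumerate}
\item[(0)] $[a,b)\subset J$.
\item[(1)] $\int_a^bQ_u\le c_1\eps(b-a)$, and for some $U,v$ one has $Su([a,b])\subset U$, $|[a,b)\setminus E(U,v)|\le\eps(b-a)$ and
\[
\Big\|P_k\int_a^b(v-u)\,ds\Big\|\le4\eps(b-a),\qquad\Big|\int_a^b\langle v,v-u\rangle\,ds\Big|\le4\eps(b-a).
\]
\item[(2)] $\int_a^bQ_u\le c_1\eps(b-a)$, and for some $U$ of diameter less than $1/k$ one has $Su([a,b])\subset U$ and $|[a,b)\setminus E(U)|\le\eps(b-a)$.
\end{enumerate}

\medskip\noindent\textbf{Step 3 (extension).} We claim that a bad history $u_0\in\U_a$ with $a<T$ has a bad extension $u\in\U_b$ for which $[a,b)$ is regular. By (P2), it suffices to find a compact set $\Gamma$ of extensions, for all of which $[a,b)$ is regular, such that $u_0$ secures every neighborhood of $\Gamma$.

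If $a\in N$, choose a short interval $[a,b)\subset J$ and apply Lemma~\ref{lem:compact} to any strategy.

Let $a\notin N$ and $s_i\le a<s_{i+1}$. On $[s_i,s_{i+1})$ the pair $(z,w)$ of the guide is the same for all extensions of $u_0$. Set $\bar x:=Su_0(a)$ and $\bar p:=\bar x-z(a)$. Comparing an extension $u$ with the extension by zero, we see from Lemma~\ref{lem:cont} that $\max_{[a,b]}\|Su-\bar x\|\to0$ as $b\downarrow a$, uniformly in $u$. Also $z$ is right continuous at $a$, and $a$ is a Lebesgue point of $w$. Hence, for $b$ close to $a$ and all extensions $u$,
\begin{equation}\label{freeze}
\Big|\int_a^bQ_u\,ds-\int_a^b\big(\langle\bar p,u-w(a)\rangle-\|\bar p\|^2\big)\,ds\Big|\le\eps(b-a).
\end{equation}

\emph{Case $\bar x\in\Omega(a)$.} By \eqref{osl}, there is $\xi\in F(a,\bar x)$ with $\langle\bar p,\xi-w(a)\rangle\le\|\bar p\|^2$. Choose $v$ with $\|v-\xi\|<\eps$. By lower semicontinuity, there is $U\ni\bar x$ with $a\in E(U,v)$. Choose $\tau>0$ with $B(\bar x,2\tau)\subset U$. Then choose $b$ so close to $a$ that \eqref{freeze} holds, $|[a,b)\setminus E(U,v)|\le\eps(b-a)$, and $Su([a,b])\subset B(\bar x,\tau)$ for every extension $u$. Take a feedback whose value is within $\eps$ of $v$ whenever $d(v,F(t,\cdot))<\eps$ at the point considered. Its $\tau$-outcomes $u'$ satisfy $\int_a^b\|u'-v\|\le3\eps(b-a)$.

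Let $P$ be the orthogonal projection onto the span of $v$, $\bar p$ and $P_k\H$. Apply Lemma~\ref{lem:compact} with $\delta=\eps(b-a)$ and a weight $K$ that fixes $P\H$ pointwise. Since $PK=P$, every $u\in\Gamma$ satisfies $\|P\int_a^b(v-u)\|\le4\eps(b-a)$. By \eqref{freeze} and the choice of $\xi$, we also get $\int_a^bQ_u\le(1+5\|\bar p\|)\eps(b-a)$. Thus $[a,b)$ is of type (1).

\emph{Case $\bar x\notin\Omega(a)$.} Take $U\ni\bar x$ of diameter less than $1/k$, so that $a\in E(U)$. Choose $b$ so that \eqref{freeze} and the conditions on $U$ in (2) hold for all extensions. By \eqref{Qsmall}, if $\tau$ is small, the $\tau$-outcomes $u'$ of a feedback $\tau$-matched to $(z,w)$ satisfy $\int_a^bQ_{u'}\le\eps(b-a)$. Apply Lemma~\ref{lem:compact} with $\delta=\eps(b-a)$ and a weight that fixes $\bar p$. Using \eqref{freeze} for $u\in\Gamma$ and for a nearby outcome $u'$, we get $\int_a^bQ_u\le(3+\|\bar p\|)\eps(b-a)$. Thus $[a,b)$ is of type (2).

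\medskip\noindent\textbf{Step 4 (conclusion).} Consider the pairs formed by a bad history $u\in\U_t$ and a partition of $[0,t)$ into at most countably many intervals regular for $u$. Order them by extension. By (P3), the union of a chain is again such a pair. Zorn's lemma gives a maximal pair, and Step~3 shows that it has $t=T$.

For this $u$, we add the contributions of the complete intervals and of at most one incomplete interval to get
\[
\int_0^tQ_u\,ds\le c_1T\eps+c|J|+c\eps\qquad\text{for all }t\in I.
\]
If $\eps$ was chosen small enough, the right-hand side is at most $\eta$, and $u\in\W$ by \eqref{inW}.

Assign one type to each interval. Select finitely many intervals of type (1) so that the remaining ones of that type have total length at most $\eps$. Let $Z$ be the union of the sets $[a,b)\cap E(U,v)$ over the selected intervals, and let $v(t)$ be the corresponding vector $v$. Each compact set $Su([a,b])$ lies in its open ball $U$, so (a) holds for some $r>0$. Both quantities in (b) are at most $6T\eps+2\eps$. If $t$ lies in an interval of type (2) and in the corresponding $E(U)$, then $B(Su(t),1/k)\supset U$, so this ball is not contained in $\Omega(t)$. The set in (c) therefore has measure at most $|J|+\eps+T\eps$. Hence $u\in\W\cap\OO_k$, which contradicts (P1).
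\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:abs}]
Let $w$ be a $\delta$-solution with observation $z$, where $\delta\le1$. Let $u$ be a $\delta$-outcome, from the empty history, of a feedback $\delta$-matched to $(z,w)$. Then $p:=Su-Sw$ satisfies $\langle p,u-w\rangle\le2\|p\|^2+c\delta$, so \eqref{pass} gives $\|p\|_T\le c\sqrt\delta$. Choose $\delta$ so that this is less than $\eps/2$. By Lemma~\ref{lem:compact}, the open set $\W_0:=\{u:\|Su-Sw\|_T<\eps\}$ contains an essential set.

Fix a weight. By Lemma~\ref{lem:refine}, we can choose inductively an essential set $\Gamma_k\subset\W_{k-1}\cap\OO_k$ and an open neighborhood $\W_k$ of $\Gamma_k$ such that $\overline{\W_k}\subset\W_{k-1}\cap\OO_k$ and $\W_k$ lies within $1/k$ of $\Gamma_k$. As the empty history secures $\W_k$, this set contains a $(1/k)$-solution $u_k$, with observation $z_k$. The sequence $(u_k)$ is totally bounded. Passing to a subsequence, $u_k\to u$ with $u\in\W_0\cap\bigcap_k\OO_k$.

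By Lemma~\ref{lem:cert}, the inclusion \eqref{red} holds at a.e. $t$ with $Su(t)\in\Omega(t)$. Consider the other times. Since $u_k\rightharpoonup u$, Mazur's lemma gives $u(t)\in\bigcap_n\cco\{u_k(t):k\ge n\}$ a.e. Moreover $z_k(t)\to Su(t)$, so by \HFb\ every weak cluster point of the bounded sequence $(u_k(t))$ lies in the closed convex set $F(t,Su(t))$. By separation, $u(t)$ lies in that set too. The last assertion of the theorem follows from Lemma~\ref{lem:match}(i).
\end{proof}

From now on we return to the original time variable.

\begin{corollary}\label{cor:relax}
Under the assumptions of Theorem~\ref{thm:abs}, let $w\in\U$ satisfy $w(t)\in\cco F(t,Sw(t))$ a.e. Then $Sw$ is a uniform limit of functions $Su$ with $u$ solving \eqref{red}.
\end{corollary}

\begin{proof}
Let $u$ be the $\delta$-solution generated by a feedback $\delta$-matched to $(Sw,w)$, and let $p:=Su-Sw$. Then $\langle p,u-w\rangle\le2L\|p\|^2+2L\delta^2+(1+2M)\delta$. By \eqref{pass}, $\|p\|_T\to0$ as $\delta\to0$. Now apply Theorem~\ref{thm:abs}.
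\end{proof}

\section{Filippov's Theorem for Volterra Sweeping Processes}\label{sec:main}

We use the functions $M,L,\lambda,\Lambda$ and the radius $\overline R$ of Section~\ref{sec:red}, and we write $S=S_{x_0}$.

\subsection{Existence and the estimate for trajectories}

\begin{theorem}\label{thm:main}
Assume \HC, \Hf\ and \HF. Then \eqref{SP} has a solution for every $x_0\in C(0)$. Moreover, for every trajectory $y$ as in \eqref{pert} and every $\eps>0$, there is a solution $x$ of \eqref{SP} such that, for all $t\in I$,
\begin{align*}
\|x(t)-y(t)\|\le\eps&+e^{\Lambda(t)}\Big(\|x_0-y_0\|^2+2\int_0^te^{-2\Lambda(s)}\mu(s)\,ds\Big)^{1/2}\\
&+\int_0^te^{\Lambda(t)-\Lambda(s)}\big(g(s)+2L(s)\|h(s)\|\big)\,ds,
\end{align*}
where $\mu:=L\|h\|^2+2M\|h\|$.
\end{theorem}

\begin{proof}
Existence follows from Proposition~\ref{prop:red} and Theorem~\ref{thm:abs}. By Proposition~\ref{prop:red}, $\|y(t)+h(t)\|\le R(t)$ a.e. Let $u$ be the $\delta$-solution, with observation $z$, generated by a feedback $\delta$-matched to $(y+h,w)$. Put $p:=Su-y$ and $k:=\|h\|+\delta$. The vector $z-y-h$ differs from $p$ by at most $k$, so
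\[
\langle p,u-w-e\rangle\le L(\|p\|+k)^2+\delta+2Mk+g\|p\| .
\]
Set $b_\delta:=g+2Lk$ and $\mu_\delta:=Lk^2+2Mk+\delta$. By \eqref{energy},
\[
\frac{d}{dt}\|p(t)\|^2\le2(\lambda+L)\|p\|_t^2+2b_\delta\|p\|_t+2\mu_\delta .
\]
Let $\Psi$ be the primitive of the right-hand side with $\Psi(0)=\|x_0-y_0\|^2$. Then $\|p\|_t^2\le\Psi(t)$, and $\Phi:=e^{-2\Lambda}\Psi$ satisfies
\[
\Phi(t)\le G(t)+2\int_0^tb_\delta e^{-\Lambda}\sqrt\Phi\,ds,\qquad G(t):=\|x_0-y_0\|^2+2\int_0^te^{-2\Lambda}\mu_\delta\,ds .
\]
As $G$ is nondecreasing, the quadratic Gr\"onwall lemma \cite[Lemme A.5]{Bre} gives $\sqrt{\Phi(t)}\le\sqrt{G(t)}+\int_0^tb_\delta e^{-\Lambda}$. For small $\delta$, the function $Su$ thus satisfies the stated estimate with $\eps/2$ in place of $\eps$. Theorem~\ref{thm:abs} provides a solution within $\eps/2$ of $Su$.
\end{proof}

In the convex-valued theory of \cite{JT}, the OSL inequality is assumed only between admissible states. For nonconvex values this is not enough. The vector field in the next example is in the tradition of the counterexamples to Peano's theorem in infinite dimensions \cite{God,Yor}.

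\begin{example}\label{ex:none}
Let $\H=\ell^2\times\ell^2$, $C(t)\equiv C:=\ell^2\times\{0\}$, $f_1=f_2=0$ and $x_0=0$. For $a\in\ell^2$ put $r_j(a):=(\sum_{i\ge j}a_i^2)^{1/2}$ and
\[
G_0(a):=\Big(2^{-j}+\sqrt{r_j(a)-r_{j+1}(a)}\Big)_{j\ge1},\qquad G:=\frac{G_0}{1+\|G_0\|}.
\]
The sequence of square roots has continuous coordinates and norm $\|a\|^{1/2}$, so $G$ is continuous. It takes values in the set $\B_+$ of nonnegative sequences of norm at most one. With $(e_n)$ the canonical basis, define
\[
F(a,a'):=\bigcup_{n\ge1}\big((1-2^{-n})\B_++2^{-n}G(a)\big)\times\{e_n\}.
\]
This map is bounded and Hausdorff continuous, and it has closed values. The first components of $F(a,a')$ form a dense subset of $\B_+$. Hence the OSL inequality holds, with constant $1$, between any two points of $C$.

Suppose that $(a(\cdot),0)$ solves \eqref{SP}. Then $\dot a\ge\theta(t)G_0(a)$ coordinatewise, for some measurable $\theta$ that is positive a.e. In particular $a_j(t)>0$ for $t>0$. For $j\ge k$ we have $r_j-r_{j+1}=a_j^2/(r_j+r_{j+1})\ge a_j^2/(2r_k)$. Therefore, along the solution,
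\[
r_k\dot r_k=\sum_{j\ge k}a_j\dot a_j\ge\frac{\theta\,r_k^2}{\sqrt{2r_k}},\qquad\text{whence}\qquad\sqrt{r_k(a(T))}\ge\frac1{2\sqrt2}\int_0^T\theta\,ds>0
\]
for every $k$. This contradicts $a(T)\in\ell^2$. So there is no solution, for any $T>0$.
\end{example}

\subsection{The estimate for velocities}

\begin{theorem}\label{thm:vel}
Assume \HC, \Hf\ and \HF, with $m$ and $L_F^{\overline R}$ essentially bounded. Assume also that $F$ has convex values and that, for some $\alpha\in[1/2,1)$,
\[
\Haus(F(t,x),F(t,x'))\le\ell_F\|x-x'\|^\alpha\quad\text{for a.e. }t\text{ and all }x,x'\in\overline R\B .
\]
Let $y,w$ satisfy \eqref{pert} with $h\equiv0$, and let $\|x_0-y_0\|+\|g\|_{L^1}\le\eps$, where $0<\eps\le1/2$. Then \eqref{SP} has a solution $x$, with selection $u$, such that
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item if $\alpha>1/2$, then $\|x-y\|_T\le c\,\eps$ and $\|u-w\|_{L^1}\le c\,\eps^{2-1/\alpha}$;
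\item if $\alpha=1/2$, then $\|x-y\|_T\le c\,\eps^{1/4}$ and $\|u-w\|_{L^1}\le c/\log(1/\eps)$.
\end{enumerate}
The constant $c$ depends only on $\alpha$, $\ell_F$, $T$, $\overline R$, $\rho$, $\|m\|_\infty$, $\|L_F^{\overline R}\|_\infty$ and the $L^1$ norms of $l^1_{\overline R}$ and $l^2_{\overline R}$.

Suppose in addition that $C\equiv\H$, or that $\H=\R^d$ and $C(t)=P+b(t)$ with $P$ a convex polyhedron and $b$ Lipschitz. Then $\|\dot x-\dot y\|_{L^1}$ satisfies the same bound as $\|u-w\|_{L^1}$, with $c$ depending also on $P$.
\end{theorem}

\begin{proof}
The stated quantities bound $\|M\|_\infty$ and $\|\lambda\|_{L^1}$. We may assume that $\eps$ is small, since otherwise any solution satisfies the estimates with a large $c$.

\medskip\noindent\textbf{Step 1 (one correction).} We show that, for all small $\delta$, there is a $\delta$-solution $u$ satisfying the bounds of (a) or (b) with $x=Su$. We use only that $w(t)\in F(t,y(t))$, that $\|x_0-y_0\|+\|e\|_{L^1}\le\eps$, and that Proposition~\ref{prop:red} applies to $y$.

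Let $\kappa$ be a positive continuous function with $2\kappa\|M\|_\infty\le1$. Apply Lemma~\ref{lem:match}(i) to the feedback
\[
\phi(t,z):=\proj_{F(t,z)}\big(w(t)-\kappa(t)^{-1}(z-y(t))\big),
\]
with $\delta\le\eps^2$. Put $p:=Su-y$ and $s:=\kappa\|u-w\|\le1$. Replacing $z-y$ by $p$ in Lemma~\ref{lem:holder} costs at most $c\delta$. Together with \eqref{energy}, this gives
\begin{equation}\label{vel}
\frac12\frac{d}{dt}\|p\|^2+\frac{s^2}{\kappa}\le(\lambda+c)\|p\|_t^2+\|e\|\|p\|+\ell_F\|p\|s^\alpha+cs^{1+\alpha}+c\eps^2 .
\end{equation}

Let $\alpha>1/2$ and take $\kappa:=\eps^{2(1-\alpha)/\alpha}$. Since $s\le1$, Young's inequality gives
\[
\ell_F\|p\|s^\alpha+cs^{1+\alpha}\le\|p\|^2+cs^{2\alpha}\le\|p\|^2+\frac{s^2}{2\kappa}+c\kappa^{\alpha/(1-\alpha)},
\]
and $\kappa^{\alpha/(1-\alpha)}=\eps^2$. Integrate \eqref{vel}, using $\int_0^t\|e\|\|p\|\le\frac14\|p\|_t^2+\eps^2$. Gr\"onwall's inequality yields
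\[
\|p\|_T^2+\kappa\|u-w\|_{L^2}^2\le c\eps^2,
\]
which implies (a).

Let $\alpha=1/2$. Take $\beta:=\log(1/\eps)/(4T)$ and $\kappa(t):=\eps e^{2\beta t}\le\sqrt\eps$. Young's inequality now gives
\[
\ell_F\|p\|s^{1/2}+cs^{3/2}\le\beta\|p\|^2+\frac{s^2}{2\kappa}+\frac{c\kappa}{\beta^2}+c\kappa^3 .
\]
Here $\kappa^3+\eps^2\le2\kappa\eps\le c\kappa/\beta^2$. Put $q(t):=e^{-\beta t}p(t)$, so that $e^{-\beta t}\|p\|_t\le\|q\|_t$. Multiplying \eqref{vel} by $e^{-2\beta t}$, we find
\[
\frac12\frac{d}{dt}\|q\|^2+\frac\eps2\|u-w\|^2\le(\lambda+c)\|q\|_t^2+\|e\|\|q\|+\frac{c\eps}{\beta^2}.
\]
As before, $\|q\|_T^2+\eps\|u-w\|_{L^2}^2\le c\eps/\beta^2$. Since $e^{\beta T}=\eps^{-1/4}$, this implies (b).

\medskip\noindent\textbf{Step 2 (successive approximations).} Let $\omega(\eps)$ denote $\eps^{2-1/\alpha}$ in case (a) and $1/\log(1/\eps)$ in case (b). Choose $0<\eps_n\le2^{-n}\eps$ with $\omega(\eps_n)\le2^{-n}\omega(\eps)$. Let $u_1$ be given by Step~1. At each stage we take $\delta$ so small that $w_n(t):=\proj_{F(t,Su_n(t))}(u_n(t))$ satisfies $\|u_n-w_n\|_{L^1}\le\eps_n$; this is possible by H\"older continuity. We then obtain $u_{n+1}$ from Step~1, applied with $(y,w,e,\eps)$ replaced by $(Su_n,w_n,u_n-w_n,\eps_n)$.

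Thus $\|u_{n+1}-u_n\|_{L^1}\le c2^{-n}\omega(\eps)$, and $\|Su_{n+1}-Su_n\|_T$ is at most $c\eps_n$ in case (a) and $c\eps_n^{1/4}$ in case (b). The $L^1$ limit $u$ of $(u_n)$ solves \eqref{red}, by Lemma~\ref{lem:cont} and the continuity of $F(t,\cdot)$. Summing the increments proves (a) and (b).

\medskip\noindent\textbf{Step 3 (velocities).} The total forcing terms $\pi$ of $x$ and $y$ in \eqref{react} differ in $L^1$ by at most $\|u-w\|_{L^1}+\eps+c\|x-y\|_T\le c\omega(\eps)$. This settles the case $C\equiv\H$. For a convex polyhedron $P$, the solution of $\dot\zeta\in k-N_P(\zeta)$ depends in a Lipschitz way, in $W^{1,1}$, on $(\zeta(0),k)\in P\times L^1$ \cite{DT}. Apply this to $x-b$ and $y-b$.
\end{proof}

\subsection{Sharpness}

\begin{proposition}\label{prop:sharp}
Let $T=1$, $C\equiv\H=\R^2$, $f_1=f_2=0$, $0<\alpha<1$ and $B_0\ge1$. There is $c>0$ such that, for every small $\eps>0$, there exists a map $F$ with the following properties. It is piecewise constant in $t$, has compact convex values in $2\B$, is OSL with constant $0$, and is $\alpha$-H\"older with constant $2$. The function $y\equiv0$ is a solution, and every solution $x$ with $x(0)=(\eps,0)$ satisfies
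\begin{enumerate}[label=\textnormal{(\alph*)}]
\item $\|\dot x\|_{L^1}\ge c\,\eps^{2-1/\alpha}$, if $\alpha>1/2$ and $\|x\|_T\le B_0\eps$;
\item $\|\dot x\|_{L^1}\ge c/\log(1/\eps)$, if $\alpha=1/2$;
\item $\|\dot x\|_{L^1}\ge c$, if $\alpha<1/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Step 1 (the maps).} Let $\varphi\colon\R\to\R$ be convex and $C^1$, with $\varphi(0)=0$, $0\le\varphi'\le1$, and $\varphi'$ $\alpha$-H\"older with constant $1$. Put $\Phi(s):=\min\{s_+^\alpha,1\}$. For $\sigma=\pm1$ and $X=(\xi,\zeta)$, define
\[
F^\sigma(X):=\operatorname{co}\Big(\big[\Phi(\sigma\zeta+\varphi(\xi)),1\big]\times\{0\}\ \cup\ \big[-\varphi'(\xi),1\big]\times\{-\sigma\}\Big).
\]
These maps have the stated bound and H\"older constant, and $0\in F^\sigma(0)$. It suffices to check the OSL inequality for $v$ in one of the two segments. Let $X_1=(\xi_1,\zeta_1)$ be a second point, and put $s:=\sigma\zeta+\varphi(\xi)$ and $s_1:=\sigma\zeta_1+\varphi(\xi_1)$.

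If $v=(a,-\sigma)$, take $v_1:=(\max\{a,-\varphi'(\xi_1)\},-\sigma)$; then $\langle X-X_1,v-v_1\rangle\le0$ because $\varphi'$ is nondecreasing. If $v=(a,0)$ and $s\ge s_1$, take $v_1:=v$. If $v=(a,0)$ and $s<s_1$, take $v_1:=(a-\varphi'(\xi_1),-\sigma)\in F^\sigma(X_1)$. By convexity,
\[
\langle X-X_1,v-v_1\rangle=(\xi-\xi_1)\varphi'(\xi_1)+\sigma(\zeta-\zeta_1)\le s-s_1<0 .
\]

\medskip\noindent\textbf{Step 2 (fast switching).} Let $F_n(t,\cdot):=F^{\sigma_n(t)}$ with $\sigma_n(t):=(-1)^{\lfloor nt\rfloor}$. For a solution $x_n=(\xi_n,\zeta_n)$ starting at $(\eps,0)$, the function $\theta_n:=|\dot\zeta_n|\in[0,1]$ satisfies
\[
\dot\xi_n\ge(1-\theta_n)\Phi(\sigma_n\zeta_n+\varphi(\xi_n))-\theta_n\varphi'(\xi_n).
\]
Every sequence of such solutions with $n\to\infty$ has a subsequence along which $x_n\to(\xi,\zeta)$ uniformly and $\theta_n\rightharpoonup\theta$ in $L^2$. Put $G:=\Phi\circ\varphi$ and $\chi_n:=\mathbf 1_{\{\sigma_n\zeta\ge0\}}$. The first term on the right is nonnegative, and it is at least $(\chi_n-\theta_n)G(\xi)-o(1)$. The weak limit of $\chi_n$ is at least $1/2$. Therefore
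\begin{equation}\label{lim}
\dot\xi\ge-\varphi'(\xi),\qquad\dot\xi\ge\tfrac12G(\xi)-\theta\big(G(\xi)+\varphi'(\xi)\big).
\end{equation}
Moreover, $\liminf\|\dot x_n\|_{L^1}\ge\max\{\Theta,\xi(1)-\eps\}$, where $\Theta:=\int_0^1\theta$. It suffices to prove the lower bounds for this maximum. Indeed, they then hold with half the constant for $F=F_n$ and all large $n$, by contradiction.

\medskip\noindent\textbf{Step 3 (the case $\alpha>1/2$).} Choose $B$ with $(B/2)^\alpha>2B_0$. Take $\varphi(\xi):=b\xi$ with $b:=B\eps^{(1-\alpha)/\alpha}$, which is at most $1$ for small $\eps$. Suppose that $|\xi|\le B_0\eps$ and $\Theta\le\eps/(4b)$. For small $\eps$ we have $G(\xi)\le(BB_0)^\alpha\eps\le b$. So \eqref{lim} gives
\[
\xi(t)\ge\frac\eps2+\frac12\int_0^tG(\xi)\,ds .
\]
Hence $\xi\ge\eps/2$ and $G(\xi)\ge(B/2)^\alpha\eps$, so that $\xi(1)>B_0\eps$. This is a contradiction. Thus $\Theta\ge\eps^{2-1/\alpha}/(4B)$.

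\medskip\noindent\textbf{Step 4 (the case $\alpha\le1/2$).} For $\delta\in(0,1]$ take $\varphi'(\xi):=\min\{\xi_+/\delta^2,\sqrt{\xi_+},1\}$. This function is concave on $\R_+$ and bounded by $\xi_+^\alpha$, so it is $\alpha$-H\"older with constant $1$. For $\xi>0$, concavity gives $\varphi(\xi)\ge\xi\varphi'(\xi)/2\ge\delta^2\varphi'(\xi)^2/2$. Hence $\varphi'\le2G/\delta$. By the first inequality in \eqref{lim}, $\xi$ stays positive. Dividing the second by $G(\xi)$ and integrating, we get
\[
W:=\int_\eps^{\xi(1)}\frac{ds}{G(s)}\ge\frac12-\frac{3\Theta}{\delta}.
\]
So either $\Theta\ge\delta/12$ or $W\ge1/4$. In the latter case $\xi(1)>\eps$, and we may assume $\xi(1)\le1$.

If $\alpha<1/2$, take $\delta=1$. Then $G(s)\ge s^{2\alpha}/2$ on $(0,1]$, so $W\le2\xi(1)^{1-2\alpha}/(1-2\alpha)$. If $\alpha=1/2$, take $\delta:=1/(16\log(1/\eps))$. Then $1/G(s)\le2\delta/s+2s^{-3/4}$ on $(0,1]$, so $W\le1/8+8\xi(1)^{1/4}$. In both cases $W\ge1/4$ forces $\xi(1)$ to exceed a positive constant independent of $\eps$. This proves (b) and (c).
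\end{proof}

\begin{remark}
Convexity cannot be dropped from Theorem~\ref{thm:vel} for any $\alpha<1$. In the unconstrained planar setting above, let
\[
F(\xi,\zeta):=\{(1,0),(-1,0),(0,1),(0,\min\{|\zeta|^\alpha,1\})\}.
\]
The convex hull is a fixed triangle whose vertices belong to $F$, so $F$ is OSL with constant $0$. Also $y\equiv0$ is a solution. A solution from $(0,\eps)$ with $\|\dot x\|_{L^1}\le1/2$ uses the last velocity on a set of times of measure at least $1/2$, and $\zeta$ is nondecreasing. For small $\eps$ this gives $\zeta(1)^{1-\alpha}\ge(1-\alpha)/2$. Hence $\|\dot x\|_{L^1}$ stays bounded away from zero.
\end{remark}

\section{Applications}\label{sec:appl}

\subsection{Relaxation and attainable sets}

For $\mathcal K\subset C(0)$, let $A(t,\mathcal K)$ be the set of values at time $t$ of the solutions of \eqref{SP} starting in $\mathcal K$.

\begin{corollary}
Assume \HC, \Hf\ and \HF. The solutions of \eqref{SP} are uniformly dense among the solutions of the problem with $F$ replaced by $\cco F$. In particular, a continuous cost on $C(I;\H)$ has the same infimum for both problems. Moreover, for nonempty sets $\mathcal K_1,\mathcal K_2\subset C(0)\cap r_0\B$,
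\[
\Haus\big(A(t,\mathcal K_1),A(t,\mathcal K_2)\big)\le e^{\Lambda(t)}\Haus(\mathcal K_1,\mathcal K_2),
\]
where $\Lambda$ is computed with $h\equiv0$ and $g\equiv0$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $h\equiv0$ and $g\equiv0$. For the first assertion take $x_0=y_0$. For the last, take $x_0$ in one of the sets, almost nearest to a given $y_0$ in the other. Then let $\eps\to0$.
\end{proof}

\subsection{Maximal monotone operators}

Let $A$ be maximal monotone and $x_0\in\overline{\operatorname{dom}A}$. For $u\in L^1(I;\H)$, let $Su$ be the weak (integral) solution of $\dot x\in-Ax+u$, $x(0)=x_0$. It satisfies \eqref{pass} with $\lambda=0$, as well as $\|Su-Sw\|_t\le\int_0^t\|u-w\|$ \cite[Chapter III]{Bre}. A weak solution of $\dot x\in-Ax+F(t,x)$ is a function $Su$ with $u$ satisfying \eqref{red}.

\begin{corollary}
If $F$ satisfies \HF, then $\dot x\in-Ax+F(t,x)$, $x(0)=x_0$, has a weak solution. Its weak solutions are uniformly dense among those of $\dot x\in-Ax+\cco F(t,x)$, $x(0)=x_0$.
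\end{corollary}

\begin{proof}
Let $\dot R=m(1+R)$ with $R(0)=\|S0\|_T+1$, and put $M:=\dot R$. Then $S$ is passive and \eqref{osl} holds. By Gr\"onwall's inequality, the selection of any solution of the convexified problem belongs to $\U$. Apply Theorem~\ref{thm:abs} and Corollary~\ref{cor:relax}.
\end{proof}

No compactness or equicontinuity of the semigroup is needed. In particular, the corollary applies to every linear contraction semigroup on $\H$.

\subsection{A fishery with on--off harvesting}

Let $\Xi\subset\R^d$ have finite positive measure and let $\H=L^2(\Xi)$. We keep the obstacle $C(t)=\{x\ge b(t)\}$ and the recruitment and memory terms $f_1,f_2$ of the fishery model in \cite{JNV2}; they satisfy \HC\ and \Hf. Each location is either fished or left alone, and the fished area is limited by the total biomass $s_x:=\int_\Xi x$:
\[
F(x):=\{-\mathbf 1_E\,k(x):E\subset\Xi\text{ measurable},\ |E|\le q(s_x)\}.
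\]
The catch rate $k\colon\R\to(0,\infty)$ is bounded, continuous and nondecreasing. The limit $q$ is $\ell_q$-Lipschitz, with $0<q_0\le q\le|\Xi|$. We also allow a pointwise threshold rule
\[
G(x):=\{-\zeta:\zeta\in\H,\ \zeta(\xi)\in\vartheta(x(\xi))\text{ a.e.}\},
\]
where $\vartheta$ is a maximal monotone graph on $\R$ with bounded range.

\begin{proposition}
For every $x_0\in C(0)$, problem \eqref{SP} with perturbation $F+G$ has a solution. Its solutions are uniformly dense among those with perturbation $\cco F+G$.
\end{proposition}

\begin{proof}
The map $F$ is bounded and has closed values. It is Hausdorff continuous, because $x\mapsto k(x)$ is continuous in $L^2$ and $E$ can be trimmed by a set of small measure.

To check \HFo, let $v=-\mathbf 1_Ek(x)\in F(x)$ and $y\in\H$. Put $\delta:=(|E|-q(s_y))_+$, so that $\delta\le\ell_q|\Xi|^{1/2}\|x-y\|$. If $\delta>0$, then $|E|\ge q_0$. In all cases we can therefore choose $E'\subset E$ with $|E'|=\delta$ and $\int_{E'}|x-y|\le(\delta/q_0)\int_\Xi|x-y|$. Then $v':=-\mathbf 1_{E\setminus E'}k(y)$ lies in $F(y)$. Since $k$ is nondecreasing,
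\[
\langle x-y,v-v'\rangle\le\|k\|_\infty\int_{E'}|x-y|\le\|k\|_\infty\,\ell_q\,|\Xi|\,q_0^{-1}\|x-y\|^2 .
\]

The operator $-G$ is maximal monotone and bounded by a constant $g$. Use this $g$, and $h\equiv0$, in \eqref{rRM}. For $u\in\U$, the perturbation $u(t)+G(x)$ satisfies \HF\ with $\Omega=\emptyset$, so Theorem~\ref{thm:main} gives a solution $\widetilde Su$. By Proposition~\ref{prop:red} and monotonicity, this solution is unique and $\widetilde S$ is passive. The same proposition shows that the $\cco F$-selection of any relaxed solution lies in $\U$. Apply Theorem~\ref{thm:abs} and Corollary~\ref{cor:relax} to $\widetilde S$ and $F$.
\end{proof}

Here the values of $F$ are neither convex nor compact. For $k\equiv1$ one has $\Haus(F(x),F(y))=|q(s_x)-q(s_y)|^{1/2}$, so $F$ is not Lipschitz unless $q$ is constant.

\section{Conclusions}

Under \HC, \Hf\ and \HF, the existence, stability and relaxation parts of Filippov's theory hold for \eqref{SP} with neither convexity nor compactness. The estimate for velocities behaves differently. It needs convex values, and within the H\"older scale a uniform estimate is available exactly from the exponent $1/2$ on. Both positive results use the OSL inequality at shifted states, and Example~\ref{ex:none} shows that existence can fail when the inequality is available only on the constraint.

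Three questions remain open. The proof of Theorem~\ref{thm:abs} relies on the inner product, and we do not know whether the theorem extends to accretive operators in Banach spaces. For $\alpha>1/2$, we do not know whether a better velocity exponent can be obtained by giving up the linear bound on trajectories. Finally, it would be useful to determine for which prox-regular sets the estimate of Theorem~\ref{thm:vel} extends to the normal reaction.

\end{document}
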